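# Doubly Exponential Contraction Bounds for Coordinate-Free Memoryless Consensus beyond One Hop

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how far dimension-independent contraction bounds for asymptotic agreement extend beyond non-split networks. We consider directed networks of dynamic radius $K$, in which some node reaches all others within any $K$ consecutive rounds. Algorithms are deterministic and anonymous, and a message consists of one $d$-dimensional state.

For coordinate-free memoryless algorithms and every $K\ge2$, we determine exactly the best contraction rate $\lambda_K$ that holds for all dimensions and all numbers of nodes. BallMidpoint attains it, and finite static networks force every such algorithm arbitrarily close to it. The gap $1-\lambda_K$ is $2^{-\Theta(2^K)}$, and it is about $10^{-14}$ already for $K=5$.

For guarantees that are uniform in the number of nodes, the optimal gap in fixed dimension is $\Theta_d((d+1)^{-K})$, even with unbounded local memory. For such guarantees we can also drop rotational symmetry. Consider memoryless convex rules, possibly discontinuous, that commute with translations and positive scalings and map two points to their midpoint. Their optimal gap is $\Theta_d(\max\{2,d\}^{-K})$, and it is again $2^{-\Theta(2^K)}$ in sufficiently high dimension.

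## 1 Introduction

In asymptotic agreement, every node starts with a vector, and the nodes must approach a common point in the convex hull of these vectors. The simplest algorithms are memoryless: a node receives the states of its neighbors and replaces its state by a function of them. This describes robots that only observe positions, and learners that only exchange models. Models have very many coordinates, so one wants a speed of convergence that does not depend on the dimension $d$.

Aab, Melnyk and Schmid [1] give such a guarantee for non-split networks, where any two nodes share an in-neighbor in every round. They analyze BallMidpoint, which moves to the center of the smallest ball enclosing the received states. It contracts by a factor below $\sqrt{2/3}$ in every dimension, while the optimum on the line is $1/2$. When information needs several hops, they switch to an algorithm that stores and relays values.

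We ask whether their memoryless guarantee can be extended to this case, by BallMidpoint or by another rule. We count hops by the dynamic radius $K$ [8]. Networks with $K=1$ are non-split, and all multi-round lower bounds in [1] use such networks. The extension is possible, but every additional hop roughly squares the convergence time. The table shows the optimal gap, that is, one minus the optimal uniform contraction rate of coordinate-free memoryless anonymous algorithms.

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d=1$ | $0.5$ | $0.19$ | $0.080$ | $0.036$ | $0.017$ |
| $d\to\infty$ | $0.29$ | $0.030$ | $5.4\cdot10^{-4}$ | $1.6\cdot10^{-7}$ | $1.2\cdot10^{-14}$ |

For comparison, relaying all values for $K$ rounds before each BallMidpoint step gives the rate $2^{-1/(2K)}$, and hence a gap of order $1/K$.

**Our contribution.** We use two measures of speed. The *contraction rate* of [1] follows one finite network forever. The *uniform rate* lets the number of nodes grow with the time horizon.

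- We define an explicit constant $\lambda_K$ with $8^{1-2^K}\le 1-\lambda_K\le 2^{1-2^K}$. In every dimension, both rates of BallMidpoint are at most $\lambda_K$ (Theorem 3).
- For $K\ge2$, we construct finite static networks of radius at most $K$, with inputs of sufficiently high dimension, on which every coordinate-free memoryless anonymous algorithm has contraction rate arbitrarily close to $\lambda_K$ (Theorem 11).
- For fixed $d$, the optimal gap of the uniform rate of these algorithms is $\Theta_d((d+1)^{-K})$. The lower bound also holds if nodes remember all their observations, as long as they send only their states (Theorems 5 and 8).
- We extend the lower bounds on the uniform rate to *compass rules*. These are convex rules that commute with translations and positive scalings and map two points to their midpoint. Their optimal gap is $\Theta_d(\max\{2,d\}^{-K})$, and it remains doubly exponentially small in high dimension (Theorems 5 and 14).

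The last result covers MidExtremes [6] with lexicographic tie-breaking, to which the symmetry arguments of [1] do not apply. We replace symmetry by a fixed point argument, which stretches the inputs until the rule is slow in all long directions at once.

**Paper outline.** Section 2 discusses earlier work, and Section 3 defines the model and the constants. Section 4 proves the upper bounds. Section 5 contains the three lower bounds: for each dimension, for finite static networks, and for compass rules.

## 2 Related Work

**Contraction in one hop.** Moving to the center of the smallest enclosing ball is a classical gathering rule [2]. Függer and Nowak [6] gave the first dimension-independent contraction bound for non-split networks, $\sqrt{7/8}$. Melnyk [10] proved the bound $1/\sqrt2$ for BallMidpoint when all views share a point, which is the case $K=1$ of Theorem 3. Aab et al. [1] proved $\sqrt{2d/(3d+1)}$ for pairwise intersecting views.

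**Contraction over several hops.** Charron-Bost, Függer and Nowak [3, 4] reduce rooted networks to non-split ones by grouping rounds. They also show that the centroid of the convex hull stays a $1/(d+1)$ fraction of the range away from both extremes of each coordinate, and that such margins multiply over rounds [4]. This yields a memoryless bound exponential in $K$ with base $d+1$. Theorem 5 is a mild sharpening of their argument, and Theorem 8 shows that the base is optimal.

**Lower bounds on contractions.** Függer, Nowak and Schwarz [7] prove lower bounds for arbitrary algorithms: $1/2$ in non-split networks and $2^{-1/(n-2)}$ in rooted networks with $n\ge4$ nodes. Convergence times exponential in $n$ are known for particular linear rules [3, 12], and a quadratic bound is known for differentiable memoryless averaging [11]. None of these bounds grows with the dimension.

The closest work is [1]. It proves the lower bound $2/3$ for $d\ge8$, and $\sqrt{d/(2(d+1))}$ for infinitely many nodes or a bounded horizon. The latter is the case $K=1$ of Theorem 8. We take three ideas from [1]: symmetric views force the next state, the views should be regular simplices inside a ball, and self-similar configurations give infinite executions. The change of coordinates in Section 5.3 is in the spirit of Forster's isotropic position [5]. To our knowledge, no multi-hop lower bound with a dimension-dependent base was known.

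## 3 Model and Definitions

A network has finitely many nodes, with states in $\mathbb R^d$. In round $t\ge1$, node $v$ hears a set $\mathrm{In}_t(v)$ of nodes that contains $v$.

**Adversary.** The network has *dynamic radius at most $K$* if for every $t\ge0$ there is a node $o$ with the following property. For every node $v$, there are nodes $o=v_0,v_1,\dots,v_K=v$ with $v_{k-1}\in \mathrm{In}_{t+k}(v_k)$ for all $k$. A static graph qualifies if some node reaches all others by directed paths of length at most $K$. An *instance* is such a network together with inputs $x_0(v)$.

**Algorithm execution.** A memoryless anonymous deterministic algorithm, or *rule*, is a map $f$ from finite nonempty multisets of points to points. The state $x_t(v)$ is the value of $f$ on the *view* of $v$, which is the multiset of the states $x_{t-1}(w)$ with $w\in\mathrm{In}_t(v)$. A rule solves *asymptotic agreement* if in every instance all states converge to one point in the convex hull of the inputs.

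A rule is *coordinate-free* if it commutes with isometries and scalings. It is a *compass rule* if, for all $a>0$ and $b\in\mathbb R^d$,
$$f(aM+b)=af(M)+b,\qquad f(M)\in\operatorname{conv}M,\qquad f(\{p,q\})=\tfrac12(p+q).$$
No continuity is assumed. Every coordinate-free rule with $f(M)\in\operatorname{conv}M$ is a compass rule.

**Contraction.** Let $\rho_t$ be the radius of the smallest ball enclosing all states after round $t$. With suprema over instances with $\rho_0>0$, the *contraction rate* and the *uniform rate* are
$$\operatorname{rate}_K(f)=\sup\ \limsup_{T\to\infty}\,(\rho_T/\rho_0)^{1/T},\qquad \operatorname{urate}_K(f)=\limsup_{T\to\infty}\ \sup\,(\rho_T/\rho_0)^{1/T}.$$
Clearly $\operatorname{rate}_K\le\operatorname{urate}_K$. A guarantee $\rho_T\le C\lambda^T\rho_0$, with $C$ independent of the instance, requires $\lambda\ge\operatorname{urate}_K$.

Our constants come from the following picture. Center a regular $d$-simplex of circumradius $r$ at a point of norm $c$, with one vertex pointing toward the origin. Its other vertices have squared norm $c^2+2cr/d+r^2$. We enlarge the simplex until they touch the unit sphere.

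**Definition 1.** Let $d\in\mathbb N\cup\{\infty\}$. For $c\in[0,1]$, put $\varphi_d(c)=c-r$, where $r\ge0$ solves $c^2+2cr/d+r^2=1$. For $\lambda,q\in[0,1]$, put
$$g_\lambda(q)=\max\{\varphi_d(\lambda q),0\}.$$
Let $\lambda_{K,d}$ be the largest $\lambda$ whose $K$-fold iterate satisfies $g_\lambda^K(1)=0$. We write $\lambda_K=\lambda_{K,\infty}$.

The function $\varphi_d(c)$ is continuous in $(c,1/d)$, strictly increasing in $c$, and non-increasing in $d$. In particular, $\varphi_d(c)\le\varphi_1(c)=2c-1$. Since $\varphi_d(1)=1$, we have $\lambda_{K,d}<1$.

**Lemma 2.**

(a) *For $\lambda=\lambda_{K,d}$, there are $0=R_0<R_1<\dots<R_K=1$ with $R_{k-1}=\varphi_d(\lambda R_k)$.*

(b) *$\lambda_{K,d}\to\lambda_K$ as $d\to\infty$.*

(c) *$8^{1-2^K}\le1-\lambda_K\le2^{1-2^K}$.*

*Proof.* (a) Put $R_k=g_\lambda^{K-k}(1)$. If $\varphi_d(\lambda R_1)<0$, continuity would allow a larger $\lambda$. Hence $\varphi_d(\lambda R_1)=0$ and $R_1>0$. As $g_\lambda(0)=0$, all $R_k$ with $k\ge1$ are positive. Thus $R_{k-1}=\varphi_d(\lambda R_k)\le\lambda R_k<R_k$.

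(b) Monotonicity gives $\lambda_{K,d}\le\lambda_K$. For $\lambda<\lambda_K$ and $d=\infty$, part (a) gives $\varphi_d(\lambda g_\lambda^{K-1}(1))<0$. By continuity, this inequality persists for large finite $d$.

(c) For $d=\infty$, put $a_k=\lambda_KR_k$ and $b_k=a_k-R_{k-1}$. Part (a) says that
$$a_k^2+b_k^2=1,\qquad a_k\ge b_k>0.\tag{1}$$
Let $\varepsilon_k=1-R_k$ and $\eta=1-\lambda_K=1-a_K$. By (1), $\varepsilon_{k-1}^2=(1-a_k+b_k)^2=2(1-a_k)(1+b_k)$. Therefore
$$\varepsilon_{k-1}^2/4\le1-a_k\le\varepsilon_{k-1}^2/2 .$$
Also $\varepsilon_k\le1-a_k\le\varepsilon_k+\eta$. So $\varepsilon_k\le\varepsilon_{k-1}^2/2$ and $\eta\le\varepsilon_{K-1}^2/2$, and the upper bound follows from $\varepsilon_0=1$. For $1\le k<K$, we have $\eta\le\varepsilon_{K-1}\le\varepsilon_k$, and hence $\varepsilon_k\ge\varepsilon_{k-1}^2/8$. Together with $\eta\ge\varepsilon_{K-1}^2/4$, this gives the lower bound. ∎

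For example, $\lambda_1^2=1/2$ and $\lambda_2^2=\bigl(1+\sqrt2+\sqrt{2\sqrt2-1}\bigr)/4$.

## 4 Asymptotic Agreement Algorithms

This section gives the upper bounds that Section 5 will match. All rules in it map a view into its convex hull. The hulls of the states are therefore nested, and $\rho_t\to0$ implies asymptotic agreement.

### 4.1 Contraction of BallMidpoint over $K$ hops

BallMidpoint is the rule $M\mapsto\operatorname{cc}(M)$, where $\operatorname{cc}(M)$ is the center of the smallest ball enclosing $M$. It is both coordinate-free and a compass rule.

**Theorem 3.** *In every dimension and every network of dynamic radius at most $K$, BallMidpoint satisfies $\rho_t\le\lambda_K^{\,t-K+1}\rho_0$ for all $t\ge0$.*

We use an inequality from [10] and [1, Section 4.1]. If $M\subseteq P$, then $\operatorname{rad}(M)^2+\|\operatorname{cc}(M)-\operatorname{cc}(P)\|^2\le\operatorname{rad}(P)^2$, where $\operatorname{rad}$ denotes the radius of the smallest enclosing ball. The next lemma applies it to views that all meet a smaller ball.

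**Lemma 4.** *Let $a\ge b\ge0$ with $a^2+b^2=1$. Let $P$ be finite with $\operatorname{rad}(P)\le\rho$, and let $y$ be a point. Then one ball of radius $a\rho$ contains $\operatorname{cc}(M)$ for every $M\subseteq P$ that has a point within distance $(a-b)\rho$ of $y$.*

*Proof.* Let $z=\operatorname{cc}(P)$ and $y'=(az+by)/(a+b)$. Take such an $M$, a point $p\in M$ with $\|p-y\|\le(a-b)\rho$, and $c=\operatorname{cc}(M)$. The cited inequality gives $\|c-z\|^2+\|c-p\|^2\le\rho^2$. By the triangle and Cauchy–Schwarz inequalities,
$$(a+b)\|c-y'\|\le a\|c-z\|+b\|c-p\|+b\|p-y\|\le\rho+b(a-b)\rho=a(a+b)\rho .$$
The center $y'$ does not depend on $M$. ∎

*Proof of Theorem 3.* Let $\lambda=\lambda_K$ and $C=\lambda^{1-K}\rho_0$. The bound $\rho_t\le C\lambda^t$ holds for $t<K$, because $\rho_t\le\rho_0$. Suppose that it holds at all times before $t+K$, and let $o$ reach all nodes in rounds $t+1,\dots,t+K$.

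Let $L_k$ consist of the states at time $t+k$ of the nodes that $o$ reaches in rounds $t+1,\dots,t+k$. We claim that $L_k$ lies in a ball of radius $C\lambda^{t+k}R_k$. This is clear for $k=0$. For the inductive step, apply Lemma 4 to the states at time $t+k-1$, with $\rho=C\lambda^{t+k-1}$ and with $(a,b)=(a_k,b_k)$ from (1). Every point of $L_k$ comes from a view that meets $L_{k-1}$, and $L_{k-1}$ lies in a ball of radius $R_{k-1}\rho=(a-b)\rho$. So $L_k$ lies in a ball of radius $a\rho=C\lambda^{t+k}R_k$. Finally, $L_K$ contains all states and $R_K=1$. ∎

### 4.2 Contraction in fixed dimension

Following [4], a rule is *$\alpha$-safe*, for $0<\alpha\le1/2$, if in each coordinate
$$\alpha\max M+(1-\alpha)\min M\le f(M)\le(1-\alpha)\max M+\alpha\min M .$$

**Theorem 5.** *An $\alpha$-safe rule has $1-\operatorname{urate}_K\ge\alpha^K/2$. There is a coordinate-free rule with $\alpha=1/(d+1)$, and a compass rule with $\alpha=1/\max\{2,d\}$.*

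*Proof.* Fix a coordinate. Let $h_t$ be its maximum and $w_t$ its range at time $t$. Along a chain $v_0,\dots,v_K$ that starts at time $t$, the values $p_k$ of this coordinate satisfy $p_k\le\alpha p_{k-1}+(1-\alpha)h_{t+k-1}$. The minima give a symmetric lower bound. All chains start from the same value, so
$$w_{t+K}\le(1-\alpha)\sum_{j=1}^K\alpha^{j-1}w_{t+K-j}.$$
Let $\mu\in(0,1)$ solve $(1-\alpha)\sum_{j=1}^K\alpha^{j-1}\mu^{-j}=1$. Induction gives $w_t\le\mu^{t-K+1}w_0$, and hence $\operatorname{urate}_K\le\mu$. Summing the geometric series gives $1-\mu=(1-\alpha)(\alpha/\mu)^K\ge\alpha^K/2$.

The centroid of the convex hull is $1/(d+1)$-safe [4, Theorem 8]. For $d=1$, it is also the required compass rule.

For $d\ge2$, let $Q$ be the box defined by the safety inequalities with $\alpha=1/d$. We show that $Q$ meets $\operatorname{conv}M$. Discard constant coordinates, and normalize the range of the others to $[0,1]$. If the two sets were disjoint, some vector $a$ would satisfy $\max_M\langle a,\cdot\rangle<\min_Q\langle a,\cdot\rangle$. After reflecting coordinates, we may assume $a\ge0$. The right side is then $\sum_ia_i/d\le\max_ia_i$, while the left side is at least $\max_ia_i$. This is a contradiction. The point of $Q\cap\operatorname{conv}M$ nearest to the center of $Q$, in the original coordinates, defines the required compass rule. ∎

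For $d=1$, the equation for $\mu$ reads $\sum_{j=1}^K(2\mu)^{-j}=1$. By Lemma 2(a), its solution is exactly $\lambda_{K,1}$.

## 5 Lower Bounds on Contraction over $K$ Hops

In all three constructions, a root $o$ sits at the origin and hears only itself. Every other node hears a *parent*, and following parents backward in time leads to $o$ within $K$ steps. This ensures dynamic radius at most $K$. The remaining points of a view cancel the pull of the parent.

The first two constructions use the following observation from [1, Section 5].

**Lemma 6.** *Let $F$ commute with isometries. If its argument is invariant under a group of isometries whose only common fixed point is $c$, then its value is $c$.*

*Proof.* Every isometry that fixes the argument also fixes the value. ∎

We also need an elementary sequence. It will measure the distance of successive parents from the boundary of a ball.

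**Lemma 7.** *For reals $m\ge2$ and $B\ge1$, let*
$$\delta_0=\frac1{4B},\qquad\delta_j=\frac{\delta_{j-1}}m+B\delta_{j-1}^2 .$$
*The sequence decreases, and $\delta_J\le e^mm^{-J}$. If $m\ge2^{2^J}$, then also $\delta_J\le2^{-2^J}$.*

*Proof.* By induction, $\delta_j\le\frac34\delta_{j-1}$. Hence
$$m^J\delta_J=\delta_0\prod_{j<J}(1+mB\delta_j)\le e^{4mB\delta_0}=e^m .$$
For the last claim, put $\beta_j=2^{-2^j}/(2B)$. Then $\beta_0=\delta_0$. For $1\le j\le J$, both $\beta_{j-1}/m$ and $B\beta_{j-1}^2$ are at most $\beta_j/2$. So $\delta_j\le\beta_j$ by induction. ∎

### 5.1 Lower bound for every dimension

Here we allow more than rules. In a *coordinate-free algorithm with local memory*, $x_t(v)$ is a function of $x_0(v)$ and of all views of $v$ so far. This function commutes with isometries applied to all its arguments together. It may depend on $v$, $t$, $K$ and the number of nodes. Messages are still single states.

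**Theorem 8.** *For all $d,K,T\ge1$, there is an instance of dynamic radius at most $K$ on which every coordinate-free algorithm with local memory has $\rho_T\ge\lambda_{K,d}^T\,\rho_0>0$. For $K\ge2$,*
$$1-\lambda_{K,d}\le e^{d+1}(d+1)^{2-K},$$
*and $1-\lambda_{K,d}\le2^{-2^{K-2}}$ whenever $d\ge2^{2^{K-2}}$.*

*Proof.* Let $\lambda=\lambda_{K,d}$. Each node $v\ne o$ gets an input $x_v$ and a deadline $\tau_v\ge0$ with $0<\|x_v\|\le\lambda^{\tau_v}$. It will not move until its deadline has passed. We start with two nodes that have deadline $T$ and opposite inputs of norm $\lambda^T$, and we add further nodes recursively.

Given $v$, let $u=x_v/\|x_v\|$. Fix a regular simplex $\{-u,y_1,\dots,y_d\}$ inscribed in the unit sphere, so that $\langle u,y_i\rangle=1/d$. For each $1\le t\le\tau_v$, put
$$c=\|x_v\|/\lambda^{t-1},\qquad r=c-\max\{\varphi_d(c),0\}.$$
In round $t$, node $v$ hears itself and $d+1$ nodes whose inputs are the points of
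$$x_v+\lambda^{t-1}r\,\{-u,y_1,\dots,y_d\}.$$
The first of them is its parent. If this point is $0$, the parent is $o$. All others are new nodes with deadline $t-1$. Their inputs are nonzero, and they have norm at most $\lambda^{t-1}$ by Definition 1. In rounds $t>\tau_v$, node $v$ hears only itself and $o$. Deadlines decrease along the recursion, so the network is finite.

Suppose that $1\le t\le\tau_v$ and $\|x_v\|=q\lambda^t$, where $q\le1$. The parent of $v$ in round $t$ has an input of norm $g_\lambda(q)\lambda^{t-1}$. Since $g_\lambda^K(q)\le g_\lambda^K(1)=0$, parents lead to $o$ within $K$ steps.

The root stays at $0$ by Lemma 6. We show by induction on $t$ that $x_t(v)=x_v$ for $t\le\tau_v$. Each of the first $t$ views of $v$ consists of $x_v$ and a scaled copy of one fixed regular simplex centered at $x_v$. The symmetries of this simplex preserve the whole history of $v$, and they fix only $x_v$. So Lemma 6 applies. The two initial nodes now give $\rho_T\ge\lambda^T$, while $\rho_0\le1$.

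For the estimates, use Lemma 7 with $m=d+1$ and $B=1$. For $c=1-\delta_j$ and $r=\delta_{j-1}-\delta_j$, we have $r/d\le\delta_{j-1}/(d+1)$. Hence
$$c^2+2cr/d+r^2\le(c+r/d)^2+r^2\le(1-\delta_{j-1}^2)^2+\delta_{j-1}^2\le1 .$$
This shows $\varphi_d(1-\delta_j)\le1-\delta_{j-1}$. Moreover, $1-\delta_0=3/4$, $\varphi_d(3/4)\le1/2$ and $\varphi_d(1/2)\le0$. Thus $\lambda_{K,d}\ge1-\delta_{K-2}$, and Lemma 7 gives both estimates. ∎

### 5.2 Lower bound for finite static networks

The previous construction uses up nodes in every round. For $K\ge2$, we now build a finite configuration that reproduces itself on a fixed graph.

Its points are random variables on a finite probability space, with the inner product $\langle X,Y\rangle=\mathbb E[XY]$. Multiplication by a random sign is an isometry of this space. Each view will be the union of two regular simplices. One contains the parent, and the other contains the node itself.

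Write $\Psi(x,y)=x^2+(x-y)^2-1$.

**Lemma 9.** *Let $K\ge2$, and let $\lambda<\lambda_K$ be rational and sufficiently close to $\lambda_K$. There are rationals $r_1^-,r_1^+,r_2,\dots,r_{K-1}\in(0,1)$ such that, with $r_K=1$ and for both choices $r_1=r_1^\pm$,*
$$\Psi(\lambda r_1^-,0)<0<\Psi(\lambda r_1^+,0),\qquad\Psi(\lambda r_k,r_{k-1})<0<\Psi(\lambda r_k,-r_{k-1})\quad(2\le k\le K).$$

*Proof.* By (1), $\Psi(\lambda_KR_k,R_{k-1})=0$. For $k\ge2$, we also have $0<R_{k-1}<\lambda_KR_k$ and $\Psi(\lambda_KR_k,-R_{k-1})>0$. First put $r_k=R_k\lambda_K/\lambda$ for $1\le k<K$. On the region $0<y<x$, the function $\Psi$ strictly increases in $x$ and strictly decreases in $y$. So the inequalities for $k\ge2$ hold when $\lambda$ is close to $\lambda_K$, and $\Psi(\lambda r_1,0)=0$. Now perturb these numbers to rationals, taking $r_1^-<r_1<r_1^+$. ∎

Fix these numbers. Choose an even integer $L$ such that all $r_k$ and $r_1^\pm$ are multiples of $2/L$. Let $N$ be a large integer for which $(N+1)\lambda$ is an even integer.

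We use *inner classes* $1,\dots,K-1$, where class $k$ has level $k$, and two groups of $N$ *outer classes*, all of level $K$. The root forms class $0$. A class $\kappa$ of level $k\ge1$ has the parent class $\pi(\kappa)=k-1$. It also has a *helper group* $H(\kappa)$. This is the first outer group if $\kappa$ is inner, and the outer group not containing $\kappa$ otherwise.

For parameters $p_1,\dots,p_K\in[0,1]$, consider the following experiment. All choices are independent, except for the conditioning in step 4.

1. Put $A_0=0$ and $A_k=r_k$ for $2\le k<K$. Let $A_1=r_1^+$ with probability $p_1$, and $A_1=r_1^-$ otherwise.
2. In each outer group, choose $L$ classes uniformly at random. Put $A_\kappa=1/L$ for these classes and $A_\kappa=1$ for the others.
3. For each class $\kappa$ of level $k\ge2$, let $\sigma_\kappa=-1$ with probability $p_k$, and $\sigma_\kappa=1$ otherwise. Put $\sigma_1=1$.
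4. For each class $\kappa\ne0$, choose signs $(s_{\kappa,h})_{h\in H(\kappa)}$ uniformly among those with
$$\sigma_\kappa A_{\pi(\kappa)}+\sum_{h\in H(\kappa)}s_{\kappa,h}A_h=(N+1)\lambda A_\kappa.\tag{2}$$
5. Choose signs $\xi_1,\dots,\xi_{2N+2}$ uniformly among those with average $\lambda$.

Step 4 is possible for large $N$. Indeed, the signed sums of $N-L$ ones and $L$ copies of $1/L$ include every multiple of $2/L$ in $[-(N-L),N-L]$. The sum required by (2) is a multiple of $2/L$ of absolute value at most $(N+1)\lambda+1$, and $\lambda<1$.

Let $V_\kappa$ be the multiset of the random variables
$$Y_0=\sigma_\kappa A_{\pi(\kappa)},\qquad Y_h=s_{\kappa,h}A_h\quad(h\in H(\kappa)),\qquad Z_i=\xi_iA_\kappa\quad(1\le i\le2N+2).$$

**Lemma 10.** *For large $N$, the parameters $p_1,\dots,p_K$ can be chosen so that every coordinate-free rule maps $V_\kappa$ to $\lambda A_\kappa$, for every class $\kappa\ne0$.*

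*Proof.* Given $A_\kappa$ and $Y_0$, the variables $Y_h$ are exchangeable. So the $N+1$ points $Y_0,(Y_h)$ are pairwise equidistant as soon as the single number
$$\Delta=\|Y_0-Y_h\|^2-\|Y_h-Y_{h'}\|^2\qquad(h\ne h')$$
vanishes. Put $q=\|Y_h\|^2=(N-L+1/L)/N$ and $W=\frac1N\sum_hY_h$. By (2), $W=((N+1)\lambda A_\kappa-Y_0)/N$. Exchangeability gives
$$\langle Y_0,Y_h\rangle=\langle Y_0,W\rangle,\qquad\langle Y_h,Y_{h'}\rangle=\frac{N\|W\|^2-q}{N-1}.$$
Hence $\Delta$ is determined by the joint law of $A_\kappa$ and $Y_0$. It takes one value $\Delta_k$ for all classes of level $k$, and $\Delta_k$ is a continuous function of $p_1$ and $p_k$ only. As $N\to\infty$,
$$\Delta_k=\|Y_0\|^2-2\langle Y_0,W\rangle+2\|W\|^2-1+o(1)=\mathbb E\,\Psi(\lambda A_\kappa,\sigma_\kappa A_{\pi(\kappa)})+o(1),$$
uniformly in the parameters. For an outer class, $A_\kappa=1$ with probability $1-o(1)$.

By Lemma 9, for large $N$, the value $\Delta_1$ changes sign as $p_1$ goes from $0$ to $1$. Fix $p_1$ with $\Delta_1=0$. For $k\ge2$, the value $\Delta_k$ likewise changes sign as $p_k$ goes from $0$ to $1$. Fix $p_k$ with $\Delta_k=0$.

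Now $Y_0,(Y_h)$ form a regular simplex, and its centroid is $\lambda A_\kappa$ by (2). The $Z_i$ are exchangeable and have the same centroid, so they also form a regular simplex. The two simplices are orthogonal, because $\xi_i$ has mean $\lambda$ and is independent of steps 1 to 4:
$$\langle Z_i-\lambda A_\kappa,\,Y-\lambda A_\kappa\rangle=\mathbb E[\xi_i-\lambda]\cdot\mathbb E[A_\kappa(Y-\lambda A_\kappa)]=0\qquad\text{for } Y\in\{Y_0,Y_h\}.$$
The vertices of either simplex can therefore be permuted by isometries that fix the other. We can also reflect all directions orthogonal to both simplices. Only $\lambda A_\kappa$ is fixed by all these symmetries, so Lemma 6 applies. ∎

**Theorem 11.** *Let $K\ge2$ and $\varepsilon>0$. There are $\lambda>\lambda_K-\varepsilon$ and a finite static directed graph of radius at most $K$ with the following property. In every sufficiently large dimension, there are inputs on which every coordinate-free rule has $\rho_t=\lambda^t\rho_0>0$ for all $t$. Consequently,*
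$$\lim_{d\to\infty}\ \inf_{f\text{ coordinate-free}}\operatorname{rate}_K(f)=\lambda_K .$$

*Proof.* Take $\lambda>\lambda_K-\varepsilon$ as in Lemma 9, and the experiment from Lemma 10. Let $\Omega$ be its set of outcomes of positive probability. The random variables on $\Omega$ form a Euclidean space of dimension $|\Omega|$. The argument below, including Lemma 10, is unchanged if we embed this space in a larger one.

The nodes are $o$ and all pairs $(\kappa,\chi)$, where $\kappa\ne0$ is a class and $\chi\in\{\pm1\}^\Omega$. Node $(\kappa,\chi)$ has input $\chi A_\kappa$. It hears

- its parent $(\pi(\kappa),\chi\xi_1\sigma_\kappa)$, which means $o$ if $\pi(\kappa)=0$;
- the nodes $(h,\chi\xi_1s_{\kappa,h})$ for $h\in H(\kappa)$;
- the nodes $(\kappa,\chi\xi_1\xi_i)$ for $1\le i\le2N+2$.

These nodes are distinct, since the $\xi_i$ are distinct functions on $\Omega$. The choice $i=1$ gives the node itself. Parents lead to $o$ in at most $K$ steps.

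The view of $(\kappa,\chi)$ is the image of $V_\kappa$ under multiplication by $\chi\xi_1$, which is an isometry. By Lemma 10, the node moves to $\lambda\xi_1\cdot\chi A_\kappa$. The root stays at $0$. Thus one round applies the similarity $X\mapsto\lambda\xi_1X$ to the state of every node. The rule commutes with this similarity, so every later round does the same. This gives $\rho_t=\lambda^t\rho_0$. Theorem 3 supplies the matching upper bound. ∎

### 5.3 Lower bound for compass rules

A compass rule may treat some directions much better than others. For example, it may take the exact midpoint along the longest coordinate of a view. We first describe the directions that it treats badly.

Let $m\ge2$ and $D\ge1$. A unit vector $u$ is *$(m,D)$-slow* for $f$ if there are a finite set $U$ with $f(U)=0$ and a point $y^*\in U$ such that
$$\|y\|\le D\quad\text{and}\quad\langle u,y\rangle\le\frac1m\quad\text{for all }y\in U,\qquad\langle u,y^*\rangle\le\frac1m-1.\tag{3}$$
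It is *strictly slow* if all these inequalities can be made strict.

For a positive semidefinite matrix $S$, put $f_S(U)=e^{-S}f(e^SU)$. This is again a compass rule. Let $E_S$ be the span of the eigenvectors of $S$ with eigenvalue at least $1$.

**Lemma 12.** *Let $f$ be a compass rule on $\mathbb R^d$, and assume one of the following:*

1. *$m=2$ and $D=1$;*
2. *$2\le m<d$ and $D=2e^{d/2}$;*
3. *$2\le m<\lfloor\sqrt d/2\rfloor$ and $D=2$.*

*For every $h\ge1$, there is a positive semidefinite $S$ of trace $dh$ such that every unit vector in $E_S$ is $(m,D)$-slow for $f_S$.*

*Proof.* In case 1, the set $U=\{\pm u/2\}$ works for every $S$ and $u$. In the other cases, let $P(S)$ be the set of unit vectors in $E_S$ that are not strictly slow for $f_S$. Suppose that $P(S)\ne\emptyset$ for every admissible $S$.

*The map $P$ has a closed graph.* The condition $u\in E_S$ is closed, because it says that $\theta(S)u=0$ for the continuous function $\theta(x)=\max\{1-x,0\}$. Strict slowness is an open condition on $(S,u)$. Indeed, if $f_S(U)=0$, then $U'=e^{-S'}e^SU$ satisfies $f_{S'}(U')=0$, and $U'$ is close to $U$ when $S'$ is close to $S$. This uses no continuity of $f$.

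*Some $P(S)$ supports an isotropic distribution.* Let $\mathcal S$ and $\mathcal X$ be the sets of positive semidefinite matrices of trace $dh$ and of trace $1$, respectively. Map $(S,X)\in\mathcal S\times\mathcal X$ to the set
$$\Bigl(\operatorname*{arg\,min}_{S'\in\mathcal S}\operatorname{tr}(S'X)\Bigr)\times\operatorname{conv}\{uu^{\mathsf T}:u\in P(S)\}.$$
The domain is compact and convex, and the values are nonempty and convex. The graph is closed; for the second factor, use Carathéodory's theorem. Under these conditions, Kakutani's theorem [9] gives a pair $(S,X)$ that belongs to its own image.

Let $W$ be the eigenspace of the least eigenvalue of $X$. Since $S$ minimizes $\operatorname{tr}(S'X)$, its range lies in $W$. Hence
$$\operatorname{range}X\subseteq E_S\subseteq\operatorname{range}S\subseteq W .$$
So $X$ vanishes on $W^\perp$. But all eigenvalues of $X$ on $W^\perp$ are positive. Therefore $W=\mathbb R^d$ and $X=I/d$. This gives a finitely supported distribution on $P(S)$ with $\mathbb E[uu^{\mathsf T}]=I/d$.

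*Choosing well-conditioned directions.* We find $u_1,\dots,u_\ell\in P(S)$ with $\ell>m$, and vectors $v_1,\dots,v_\ell$ at pairwise distances less than $D$, such that $\langle u_i,v_j\rangle$ is $1$ for $i=j$ and $0$ otherwise. Sample the $u_i$ independently from the distribution above.

In case 2, take $\ell=d$. By the Cauchy–Binet formula, $\mathbb E\det(u_1,\dots,u_d)^2=d!/d^d>e^{-d}$. So some sample has $|\det|>e^{-d/2}$. Its dual basis satisfies $\|v_j\|\le1/|\det|<D/2$.

In case 3, take $\ell=\lfloor\sqrt d/2\rfloor$. Then $\mathbb E\sum_{i\ne j}\langle u_i,u_j\rangle^2=\ell(\ell-1)/d<1/4$. So some sample has a Gram matrix whose eigenvalues all exceed $1/2$. The dual basis in its span has the inverse Gram matrix, which gives $\|v_i-v_j\|^2<4$.

*The contradiction.* By convexity, $f_S(\{-v_1,\dots,-v_\ell\})=-\bar v$ for a convex combination $\bar v=\sum_jw_jv_j$. Choose $i$ with $w_i\le1/\ell<1/m$. The set $U=\{\bar v-v_j:1\le j\le\ell\}$ has $f_S(U)=0$, and its points have norm less than $D$. Their inner products with $u_i$ are $w_i$ for $j\ne i$, and $w_i-1$ for $j=i$. So $u_i$ is strictly slow, contrary to $u_i\in P(S)$. ∎

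Slow directions can take the place of the regular simplices of Section 5.1.

**Lemma 13.** *Let $f,m,D$ be as in Lemma 12, let $B=D^2$, and suppose that $J=K-\lceil12B\rceil-1\ge0$. Then $\operatorname{urate}_K(f)\ge1-\delta_J$, with $\delta_J$ as in Lemma 7.*

*Proof.* Let $\lambda=1-\delta_J$, and fix a horizon $T$. Take $S$ from Lemma 12 with $h=T+1$. Let $\Pi$ be the orthogonal projection onto $E_S$.

We build a tree of points backward in time, keeping $\|\Pi z\|\le\lambda^t$ for every point $z$ at time $t$. At time $T$ there is the single point $\lambda^Tu^*$, where $u^*\in E_S$ is a unit eigenvector for the largest eigenvalue of $S$. For a point $z$ at time $t\ge1$, define its *height* as $c=\|\Pi z\|/\lambda^{t-1}\le1-\delta_J$.

- If $c\le1/2$, the view of $z$ is the multiset $\{0,2z\}$. Its parent is $o$, and $2z$ is its only child.
- If $c>1/2$, let $j\le J$ be the least index with $c\le1-\delta_j$, and put $\delta=\delta_{\max\{j-1,0\}}$. Take $U$ and $y^*$ as in (3) for $f_S$ and $u=\Pi z/\|\Pi z\|$. The view of $z$ is $z+\lambda^{t-1}\delta U$. All its points are children of $z$, and the one that comes from $y^*$ serves as its parent in the network.

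Children are points at time $t-1$. In both cases, $f_S$ maps the view to $z$.

*The invariant is preserved.* This is clear in the first case. In the second case, $c\le1-\delta/m-B\delta^2$. So every child $z'$ satisfies
$$\frac{\|\Pi z'\|^2}{\lambda^{2(t-1)}}\le c^2+\frac{2c\delta}m+B\delta^2\le(1-B\delta^2)^2+B\delta^2\le1 .$$

*Parents lead to the root.* In the second case, the height $c'$ of the parent satisfies
$$c'^2\le c^2-2c\delta(1-1/m)+B\delta^2 .$$
If $j\ge1$, then $0\le c-\delta(1-1/m)\le1-\delta-B\delta^2$. Using $\delta\le1/(4B)$, we get
$$c'^2\le(1-\delta-B\delta^2)^2+B\delta^2\le(1-\delta)^2 ,$$
so the index $j$ decreases. If $j=0$, then $c'^2\le c^2-\delta_0/2+\delta_0/4=c^2-1/(16B)$. Hence the height is at most $1/2$ after at most $J+\lceil12B\rceil=K-1$ steps. The next parent is $o$.

*The network.* Besides $o$, create one node with input $e^Sz$ for each tree point $z$ at time $0$. This node *carries* $z$. Each later tree point is carried by the carrier of one of its children. Different tree points at the same time have different carriers.

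In round $t\le T$, the carrier of a point at time $t$ hears the carriers of its children, and also $o$ in the first case. Every other node hears only itself and $o$, and so do all nodes after round $T$. The dynamic radius is at most $K$. By induction, the carrier of a point $z$ at time $t$ has state $e^Sz$ at that time. In particular, $\rho_T\ge\|e^S\|\lambda^T/2$.

It remains to bound $\rho_0$. Since $\delta D\le1$, a child $z'$ of $z$ satisfies $\|(I-\Pi)z'\|\le2\|(I-\Pi)z\|+1$. So $\|(I-\Pi)z\|\le2^T$ at time $0$. On $E_S^\perp$, the map $e^S$ has norm at most $e$, whereas $\|e^S\|\ge e^{T+1}$. Every input therefore has norm at most $\|e^S\|+e\,2^T\le2\|e^S\|$. We conclude that $\rho_T/\rho_0\ge\lambda^T/4$. ∎

**Theorem 14.** *Let $f$ be a compass rule on $\mathbb R^d$.*

(a) *For every $K$, we have $1-\operatorname{urate}_K(f)\le C_d\max\{2,d\}^{-K}$, where $C_d$ depends only on $d$.*

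(b) *If $K\ge49$, $Q=2^{2^{K-49}}$ and $d\ge9Q^2$, then $1-\operatorname{urate}_K(f)\le1/Q$.*

*Proof.* For (a), Lemmas 7 and 13 give $1-\operatorname{urate}_K(f)\le e^mm^{-J}$ whenever $J\ge0$. For $d\le2$, use case 1 of Lemma 12. For $d\ge3$, use case 2 and let $m$ increase to $d$. In both cases, $K-J$ depends only on $d$. The finitely many $K$ with $J<0$ are absorbed into $C_d$.

For (b), use case 3 with $m=Q$, which is allowed because $\lfloor\sqrt d/2\rfloor\ge3Q/2$. Then $B=4$ and $J=K-49$, and Lemma 7 gives $\delta_J\le1/Q$. ∎

## 6 Conclusion

This paper determined how the dimension-independent contraction of coordinate-free memoryless anonymous algorithms depends on the dynamic radius. BallMidpoint is exactly optimal for every $K\ge2$, yet its worst-case convergence time is doubly exponential in $K$. For guarantees that are uniform in the number of nodes, neither local memory alone nor a compass alone removes this behavior. For fixed $d\ge2$, a compass lowers the base of the exponential from $d+1$ to $d$.

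The doubly exponential instances are very large, and some of this is unavoidable. Plain averaging on $n\ge2$ nodes is $1/n$-safe, so by the proof of Theorem 5 both $n$ and $d$ must be doubly exponential in $K$. We did not minimize $n$, the dimension in Theorem 11, or the offset $49$ in Theorem 14. The instances of Theorems 8 and 14 grow with the horizon, and we do not know whether finite static networks give the same bounds. For $K\ge2$, we also leave open the exact optimum in a fixed dimension $d\ge2$.

## References

[1] Z. B. Aab, D. Melnyk, S. Schmid. New contraction bounds for multidimensional asymptotic consensus in dynamic networks. arXiv:2610.11805, 2026.

[2] H. Ando, Y. Oasa, I. Suzuki, M. Yamashita. Distributed memoryless point convergence algorithm for mobile robots with limited visibility. *IEEE Transactions on Robotics and Automation* 15(5), 1999.

[3] B. Charron-Bost, M. Függer, T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. *ICALP*, 2015. arXiv:1408.0620.

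[4] B. Charron-Bost, M. Függer, T. Nowak. Multidimensional asymptotic consensus in dynamic networks. arXiv:1611.02496, 2016.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65(4), 2002.

[6] M. Függer, T. Nowak. Fast multidimensional asymptotic and approximate consensus. *DISC*, 2018. arXiv:1805.04923.

[7] M. Függer, T. Nowak, M. Schwarz. Tight bounds for asymptotic and approximate consensus. *Journal of the ACM* 68(6), 2021. arXiv:1705.02898.

[8] M. Függer, T. Nowak, K. Winkler. On the radius of nonsplit graphs and information dissemination in dynamic networks. arXiv:1901.06824, 2019.

[9] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8(3), 1941.

[10] D. Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.

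[11] A. Olshevsky, J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[12] A. Olshevsky, J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. *IEEE Transactions on Automatic Control* 58(10), 2013.
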